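# Purifying Piecewise Constant Dynamic Network Flows with Polynomially Many Breakpoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Purification turns a feasible flow over time into an extreme point of the feasible region without increasing its cost. Its purpose is to obtain simple solutions, but every purification step may create new breakpoints. We ask whether a flow with few breakpoints can always be purified into an extreme point with few breakpoints.

We answer this question for networks with piecewise constant transit capacities, transit times and supplies, and piecewise linear storage capacities. The given flow is assumed to be constant on the intervals of a partition that is compatible with the transit times. For transit costs that are linear and storage costs that are constant on these intervals, there is an extreme point of no greater cost whose number of breakpoints is polynomial in the number of nodes and intervals. For rational data it can be computed in strongly polynomial time. The bound on the breakpoints extends to polynomial costs, with an additional factor that is linear in the degree.

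**Keywords:** Dynamic network flows, continuous linear programming, extreme points, purification, breakpoints.

## 1 Introduction

A static network flow can be turned into an extreme point by canceling cycles, and the result is no harder to write down than the original flow. In continuous time the situation is different. A piecewise constant flow has a size, namely its number of breakpoints. When flow is pushed along a path until some constraint becomes tight, different constraints become tight at different times. Each such step therefore splits a time interval, and the next step may split every one of the parts again.

Hashemi, Nasrabadi and Skutella [8] propose purification as a remedy for the large number of breakpoints produced by discretization algorithms. This raises a question that does not depend on any particular procedure. Given a simple flow, is there a *simple* extreme point that costs no more? The aim of this paper is to show that there is one, in the piecewise constant setting described below, and to construct it.

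### 1.1 Problem Description and Formulation

Let $G=(N,A)$ be a directed network and $T>0$ a time horizon. Each arc $e$ has a transit capacity $a_e(t)$, a transit time $\lambda_e(t)\ge 0$ and a transit cost $c_e(t)$. Each node $i$ has a supply or demand rate $r_i(t)$, a storage capacity $b_i(t)$, a storage cost $d_i(t)$ and a given initial storage $y_i(0)$. A flow over time is a vector $x$ of bounded measurable functions on $[0,T]$. It induces the storage

$$
y_i(t)=y_i(0)+\int_0^t r_i(s)\,ds-\sum_{e\text{ leaving }i}\int_0^t x_e(s)\,ds+\sum_{e\text{ entering }i}\int_{\{s\ge0:\ s+\lambda_e(s)\le t\}}x_e(s)\,ds .
$$

The *Continuous-time Dynamic Network Flow Problem* of [8] is

$$
\begin{aligned}
\text{CDNFP}:\quad\min\ &\int_0^T c(t)^Tx(t)\,dt+\int_0^T d(t)^Ty(t)\,dt\\
\text{s.t. }&0\le x(t)\le a(t),\quad 0\le y(t)\le b(t),\qquad t\in[0,T].
\end{aligned}
$$

We denote its feasible region by $F$ and identify flows that agree almost everywhere. Flow that would arrive after time $T$ leaves the network. The following assumption holds throughout.

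**Assumption 1.** *The functions $a$, $r$ and $\lambda$ are finite and piecewise constant. Each $b_i$ is either continuous and piecewise linear or identically $+\infty$.*

### 1.2 Results from the Literature

Anderson, Nash and Perold [3] characterize the extreme points of separated continuous linear programs (SCLP). Anderson [2] treats networks with rational transit times, and Pullan [12] proves that these have piecewise analytic optimum extreme points when the data are piecewise analytic. Pullan [11] gives a discretization algorithm for SCLP, Fleischer and Sethuraman [7] give approximation algorithms, and Weiss [14] gives a finite simplex-type algorithm under a nondegeneracy assumption (see also [13]).

Purification for SCLP is due to Anderson and Pullan [4]. It is extended to CDNFP in [8], where flow is augmented along one path or cycle at a time. The authors of [8] observe finite termination in their examples and leave it open in general. We know of no earlier polynomial bound on the running time or the output size of purification for CDNFP.

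Such a bound cannot be obtained by solving the problem to optimality. With zero transit times, no storage and linear transit costs, CDNFP is a parametric minimum cost flow problem. By a result of Carstensen [5], its optimum solutions may need superpolynomially many breakpoints.

### 1.3 Contribution and Organization of the Paper

Suppose that a feasible flow is constant on each of the $m$ intervals of a valid partition (Definition 2.1), and that $c$ is linear and $d$ is constant on each of them. We construct an extreme point of no greater cost by dividing each interval into at most $n^3$ parts. Here $n=\kappa(|N|+1)$, where $\kappa\le m$ is the largest number of intervals that are linked to one another by transit times. For zero transit times, $\kappa=1$.

The bound does not depend on the magnitudes of capacities, supplies or costs, and no nondegeneracy is required. For rational data the algorithm is strongly polynomial in $m$, $|N|$ and $|A|$. Polynomial costs multiply the bound by a factor that is linear in the degree. We do not treat input flows that are not piecewise constant, and we do not decide whether the procedure of [8] terminates for all choices of paths and intervals.

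In Section 2 we reduce the problem to a forest with zero transit times. Placing the time intervals side by side in this way follows [8, 12].

Section 3 contains the main argument. We move with the rates that are best at the current instant, as in the myopic policies of Chen and Yao [6] and the rate programs of Weiss [14]. These rates are lexicographically optimal flows in the sense of Megiddo [9]. The difficulty is that a buffer might be filled and emptied again and again. We prevent this by first aiming at an optimal terminal storage. Its optimality conditions order the nodes in such a way that, until the next change of target, no node leaves a bound that it has reached.

In Section 4 we state the algorithm for CDNFP and prove the main results. We also show that path-by-path purification can produce exponentially many breakpoints, and that a factor linear in $|N|$ is unavoidable.

## 2 Valid Partitions and Reduction to a Forest

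### 2.1 The Network of a Class

**Definition 2.1.**

1. *The* cells *of a partition $P=\{t_0,\dots,t_m\}$ with $0=t_0<\dots<t_m=T$ are the intervals $[t_{k-1},t_k)$. A* step flow *on $P$ is a flow that is constant on every cell.*
2. *The partition $P$ is* valid *if $a$, $r$, $\lambda$ are constant and $b$ is linear on every cell and if, for every arc $e$ and cell $I$, the translate $I+\lambda_e(I)$ is a cell or is contained in $[T,\infty)$.*
3. *Two cells $I$ and $I'$ are* linked *if $I'=I+\lambda_e(I)$ for some arc $e$. The classes of the equivalence relation generated by these links are the* classes *of $P$. We write $\kappa(P)$ for the largest number of cells in a class.*

For constant transit times, the valid partitions of [8, Definition 2.2] are valid in this sense. If all transit times are multiples of $1/q$, every piecewise constant flow is a step flow on some valid partition. To obtain one, translate $0$, $T$ and the breakpoints of the flow and the data by all multiples of $1/q$, and keep the points in $[0,T]$.

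Fix a valid partition, a feasible step flow on it, and a class $C$. All cells of $C$ have the same length $h$, and we use a local time $\theta\in[0,h]$ in each of them. The *network of $C$* is defined as follows.

- It has a vertex $(i,I)$ for every $i\in N$ and $I\in C$. This vertex carries the data of node $i$ during $I$, and its initial storage is that of the given flow at the beginning of $I$.
- It has an artificial vertex $(\infty,I)$ for every $I\in C$, with initial storage $1$, unlimited storage capacity, and zero supply and cost.
- For every $e=(i,j)\in A$ and $I\in C$ it has an arc with the capacity and cost of $e$ during $I$. This arc leads from $(i,I)$ to $(j,I+\lambda_e(I))$, or to $(\infty,I)$ if the translate lies in $[T,\infty)$.

We reuse the letters $x,y,a,b,c,d,r$ for this network. If $B$ is its incidence matrix, with $+1$ at tails and $-1$ at heads, then

$$
\dot y(\theta)=r-Bx(\theta),\qquad 0\le x(\theta)\le a,\qquad 0\le y(\theta)\le b(\theta),
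$$

where $a$ and $r$ are constant and $b$ is linear. We call $v=r-Bx$ the *rate vector* of the flow vector $x$. The sum of its components does not depend on $x$.

The classes interact only through the storage at the points of $P$. Hence, if we replace the flow in each class by a feasible flow with the same storage at $\theta=0$ and $\theta=h$, the result is feasible for CDNFP.

**Definition 2.2.**

1. *A* segment *consists of an interval $[\alpha,\beta]$ with $\alpha<\beta$, a constant flow vector, and an initial storage. A* trajectory *is a finite sequence of feasible segments on consecutive intervals with continuous storage.*
2. *On a feasible segment, an arc $e$ is* loose *if $0<x_e<a_e$, and a vertex $i$ is* loose *if $0<y_i<b_i$ on $(\alpha,\beta)$. All other arcs and vertices are* tight.
3. *A feasible segment is* basic *if its loose arcs form a forest in which every tree contains at most one loose vertex. A trajectory is basic if all its segments are.*

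Here loops and pairs of parallel arcs count as cycles. By linearity, a tight vertex lies on one of its bounds throughout the segment, so its rate is $0$ or $\dot b_i$. The next lemma contains the easy direction of the characterizations in [2, 3].

**Lemma 1.** *A feasible flow that gives a basic trajectory in every class is an extreme point of $F$. If $a$, $r$ and $\dot b$ are integral, then the flow vector of every basic segment is integral.*

*Proof.* Suppose that $x\pm z\in F$, and consider a basic segment. Almost everywhere on it, $z$ vanishes on the tight arcs. The storage at a tight vertex $i$ cannot change, so $(Bz)_i=0$. Note that the artificial vertices are never tight.

A tree of loose arcs with at least one arc has a tight leaf, and so $z$ vanishes on the arc at this leaf. Removing the leaf and repeating gives $z=0$. The same induction proves integrality, because $(Bx)_i$ equals $r_i$ or $r_i-\dot b_i$ at a tight vertex. $\square$

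### 2.2 Eliminating Cycles and Transit Costs

The given step flow is a single segment on $[0,h]$ in the network of $C$. Let $y$ be its storage.

**Lemma 2.** *Let $c$ be continuously differentiable and $d$ continuous on $[0,h]$. There is a feasible constant flow $x^0$, with storage $y$ and no greater cost, whose loose arcs form a forest $H$. Moreover, there is a function $w$ with the following property. If a trajectory $x'$ agrees with $x^0$ outside $H$ and has $y'(0)=y(0)$ and $y'(h)=y(h)$, then*

$$
\operatorname{cost}(x')-\operatorname{cost}(x^0)=\int_0^h w(\theta)^T\bigl(y'(\theta)-y(\theta)\bigr)\,d\theta. \tag{1}
$$

*Each $w_i$ is $d_i$ plus a signed sum of derivatives of transit costs.*

*Proof.* As long as the loose arcs contain a cycle, push a constant flow around it until an arc becomes tight. Choose a direction that does not increase $\bigl(\int_0^h c\bigr)^Tx$. This leaves $Bx$, and hence the storage, unchanged. The process ends with $x^0$.

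Since $H$ is a forest, summing costs along paths from a root of each tree gives a function $\pi(\theta)$ with $c_e=(B^T\pi)_e$ for all $e\in H$. Thus

$$
c^T(x'-x^0)=\pi^TB(x'-x^0)=-\pi^T(\dot y'-\dot y).
$$

Integration by parts gives (1) with $w=d+\dot\pi$. $\square$

Number the vertices $1,\dots,n$. For vectors $u,u'$ with the same sum of components, write $u\succeq u'$ if

$$
u_1+\dots+u_k\ \ge\ u'_1+\dots+u'_k,\qquad k=1,\dots,n .
$$

If $w_1\le\dots\le w_n$, then $u\succeq u'$ implies

$$
w^T(u-u')=-\sum_{k=1}^{n-1}(w_{k+1}-w_k)\sum_{i\le k}(u_i-u'_i)\le0. \tag{2}
$$

We say that a trajectory with storage $y'$ *dominates* one with storage $y$ if $y'(\theta)\succeq y(\theta)$ for all $\theta$. By (1) and (2), it suffices to find a dominating basic trajectory on each interval where the order of the $w_i$ is constant.

## 3 Purification on a Forest

In this section the network is a forest $H$ on the vertices $1,\dots,n$. The constant flows on all other arcs are absorbed into $r$.

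### 3.1 Preliminary Results

For a flow vector $x$ with rate vector $v$, put

$$
\omega(x)=\sum_{i=1}^n i\,v_i .
$$

A *transfer from $i$ to $j$* sends a positive amount $\delta$ along the path from $i$ to $j$ in $H$. It lowers $v_i$ by $\delta$, raises $v_j$ by $\delta$, and changes $\omega$ by $(j-i)\delta$.

Let $x,x'$ be flow vectors with rate vectors $v,v'$. By flow decomposition [1], $x'-x$ is a sum of *conformal* transfers. Each of them goes from a vertex with $v'_i<v_i$ to a vertex with $v'_j>v_j$, and on every arc it uses it has the sign of $x'_e-x_e$. If $f$ is one of these transfers and $0\le\epsilon\le1$, then all arc flows and rates of $x+\epsilon f$ and of $x'-\epsilon f$ lie between those of $x$ and $x'$.

A *box program* is the problem of minimizing $\omega$ subject to lower and upper bounds on the individual $x_e$ and $v_i$. Equal bounds are allowed, and the bounds on rates may be infinite.

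**Lemma 3.** *Let $x$ be an optimum solution of a box program.*

*(i) If $x'$ is feasible, then every conformal transfer of $x'-x$ goes from some $i$ to some $j>i$. Hence $v\succeq v'$, and the optimum solution is unique.*

*(ii) Let $i\ne j$ be joined by a path whose arc flows lie strictly between their bounds. If $v_i$ is strictly above its lower bound and $v_j$ is strictly below its upper bound, then $i<j$.*

*Proof.* In both cases a small multiple of the transfer from $i$ to $j$ can be added to $x$, so optimality gives $i<j$. Such a transfer increases none of the sums $v_1+\dots+v_k$, which proves $v\succeq v'$. Two optimum solutions therefore have the same rate vector, and on a forest the rate vector determines the flow vector. $\square$

For a feasible segment $\gamma$, let $S(\gamma)$ be the affine space of all flow vectors that have the same flow as $\gamma$ on its tight arcs and the same rate as $\gamma$ at its tight vertices. Membership in $S(\gamma)$ can be imposed in a box program.

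### 3.2 Free Terminal Storage

We first purify a feasible segment $\sigma$ on $[\alpha,\beta]$ without insisting on its terminal storage. The algorithm builds a trajectory $x(\theta),y(\theta)$ from left to right. It also keeps a *guide*, which is a feasible segment from the current storage up to time $\beta$.

**Free-end Algorithm**

**Step 0** Set $t:=\alpha$ and $\gamma:=\sigma$.

**Step 1** Consider the feasible segments on $[t,\beta]$ that start at $y(t)$ and have their flow vector in $S(\gamma)$. Replace $\gamma$ by the one that minimizes $\omega$. Let $x^t$ be its flow vector and $q$ its terminal storage, and put $S:=S(\gamma)$. Call the arcs and vertices that are tight on this new $\gamma$ *held*. Set $s:=t$.

**Step 2** Solve the box program

$$
R(s):\quad\min\ \omega(x)\quad\text{s.t.}\quad x\in S,\quad 0\le x\le a,\quad
\begin{cases}v_i\ge0&\text{if }y_i(s)=0,\\ v_i\le\dot b_i&\text{if }y_i(s)=b_i(s).\end{cases}
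$$

Extend the trajectory with its solution. For $s'<\beta$, let $\gamma_{s'}$ be the segment on $[s',\beta]$ from $y(s')$ to $q$. Its flow vector is

$$
x^{s'}=\frac{1}{\beta-s'}\Bigl((\beta-t)x^t-\int_t^{s'}x(\theta)\,d\theta\Bigr). \tag{3}
$$

End the extension at the first time $s'>s$ at which one of the following happens:

- (a) $s'=\beta$;
- (b) $s'<\beta$, and an arc or vertex that is not held is tight on $\gamma_{s'}$;
- (c) a vertex that is loose on the extension reaches a bound.

**Step 3** In case (a), stop. In case (b), set $t:=s'$ and $\gamma:=\gamma_{s'}$, and return to Step 1. Otherwise set $s:=s'$ and return to Step 2.

A *phase* consists of one execution of Step 1 and the steps that follow it until Step 1 is executed again or the algorithm stops.

Step 1 is a box program, because the storage constraints need only be imposed at time $\beta$. Everything that is tight on the old guide remains tight on the new one. In particular, the equations of the old space $S(\gamma)$ involve only held arcs and vertices.

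**Lemma 4.** *All steps are well defined, and every segment produced is basic. At every stage, the trajectory followed by the segment $\gamma_s$ dominates $\sigma$. The same holds for the final trajectory.*

*Proof.* By (3), $x^{s'}$ is an affine combination of vectors in $S$, so it lies in $S$. It depends continuously on $s'<\beta$. On arcs that are not held it starts strictly between the bounds, so it satisfies $0\le x^{s'}\le a$ up to and including the time of event (b). The storage along $\gamma_{s'}$ is feasible because it is feasible at both ends. Thus $\gamma_{s'}$ is a feasible segment. In particular, $x^s$ is feasible for $R(s)$.

A vertex is tight on $\gamma_{s'}$ exactly when $y_i(s')$ and $q_i$ lie on the same bound. Hence (b) is a closed condition on $s'<\beta$. It does not hold at time $s$, and the rate constraints of $R(s)$ keep the storage feasible just after $s$. So the extension has positive length, and by (c) it is feasible.

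Vertices that are loose on the extension are not held, and they satisfy their constraints in $R(s)$ strictly. If two of them were joined by loose arcs, Lemma 3(ii) would give both $i<j$ and $j<i$. Thus the extension is basic.

In Step 1, the new rate vector is $\succeq$ the old one by Lemma 3(i), so the new guide dominates the old one. In Step 2, let $v$ be the chosen rate vector and $v^s$ that of $\gamma_s$. Again $v\succeq v^s$. Replacing $\gamma_s$ by the extension, followed by $\gamma_{s'}$ if $s'<\beta$, changes the storage at each time by a nonnegative multiple of $v-v^s$. So domination is preserved. $\square$

The following lemma is the reason for aiming at an optimal terminal storage in Step 1.

**Lemma 5.** *Consider two consecutive segments of the same phase, meeting at time $s$. Every vertex that lies on a bound at time $s$ stays on this bound throughout the second segment. Consequently, a phase produces at most $n$ segments.*

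*Proof.* The first claim is clear for held vertices. Among the vertices that are not held, define

$$
L=\{i:\ q_i>0\},\qquad U=\{i:\ q_i<b_i(\beta)\}.
$$

Lemma 3(ii), applied to the program of Step 1, gives the following ordering:

$$
\text{if }k\in L\text{ and }l\in U\text{ are distinct and joined by arcs that are not held, then }k<l. \tag{4}
$$

Event (b) does not occur at time $s$. Hence a vertex that is not held belongs to $L$ if it is on its lower bound at time $s$, and to $U$ if it is on its upper bound.

Let $x,x'$ be the flow vectors of the two segments, and $v,v'$ their rate vectors. Delete from the program that produced $x$ all rate inequalities that $x$ satisfies strictly. Then $x$ is still optimum. Each remaining rate inequality belongs to a vertex that lies on the corresponding bound throughout the first segment, so it also appears in $R(s)$. Thus $x'$ is feasible for the reduced program.

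Let $f$ be a conformal transfer of $x'-x$, from $i$ to $j$. Lemma 3(i) gives $i<j$. Since $x,x'\in S$, neither $i$, nor $j$, nor any arc between them is held.

For small $\epsilon>0$, the vector $x'-\epsilon f$ lies in $S$, respects the transit capacities, and has a smaller value of $\omega$ than $x'$. It must therefore violate a rate inequality of $R(s)$ that $x'$ satisfies with equality. Subtracting $\epsilon f$ raises the rate at $i$ and lowers it at $j$. So at least one of the following holds:

- (A) $i$ is on its upper bound at time $s$, and $v'_i=\dot b_i$;
- (B) $j$ is on its lower bound at time $s$, and $v'_j=0$.

In case (A) we have $i\in U$, so (4) and $i<j$ give $j\notin L$. In case (B) we have $j\in L$, so (4) and $i<j$ give $i\notin U$.

Now let $k$ be a vertex that is not held and is on its upper bound at time $s$. Then $k\in U$ and $v_k\ge\dot b_k\ge v'_k$. Suppose that $v'_k<\dot b_k$. Then some conformal transfer starts at $k$. For this transfer (A) fails because $v'_k\neq\dot b_k$, and (B) fails because $k\in U$. This contradiction shows that $v'_k=\dot b_k$.

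Similarly, let $k$ be a vertex that is not held and is on its lower bound at time $s$. Then $k\in L$ and $v_k\le0\le v'_k$. If $v'_k>0$, some conformal transfer ends at $k$. For this transfer (B) fails because $v'_k\ne0$, and (A) fails because $k\in L$. Hence $v'_k=0$, and the first claim is proved.

Within a phase, every segment but the last ends with event (c). The set of loose vertices therefore shrinks strictly from each segment to the next, and there are at most $n+1$ segments. If there were $n+1$, the last two would have one loose vertex and no loose vertex, respectively. Their rate vectors would then differ in exactly one component. This is impossible because all rate vectors have the same sum. $\square$

**Theorem 3.1.** *Given a feasible segment $\sigma$, the Free-end Algorithm produces a basic trajectory with at most $n^2$ segments. This trajectory has the same initial storage as $\sigma$, dominates $\sigma$, and agrees with $\sigma$ on the tight arcs of $\sigma$.*

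*Proof.* All flow vectors used lie in $S(\sigma)$, which proves the last claim. By Lemmas 4 and 5, it remains to show that there are at most $n$ phases.

Suppose that a phase ends with event (b) at time $s'$. All held arcs and vertices are tight on $\gamma_{s'}$, with the same flows and rates, so $S(\gamma_{s'})\subseteq S$. We claim that $x^t\notin S(\gamma_{s'})$.

If an arc causes the event, this is clear, since $x^t$ is strictly between the bounds on that arc. If a vertex $i$ causes it, then $\gamma_{s'}$ runs along a bound of $i$ and ends at $q_i$. If $x^t$ had the same rate at $i$, the guide of Step 1 would run along that bound as well, because it also ends at $q_i$. Then $i$ would be held, a contradiction.

Since $x^t\in S$, the dimension of $S$ decreases from each phase to the next. Initially it is at most the number of arcs of $H$, which is at most $n-1$. $\square$

### 3.3 Prescribed Terminal Storage

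To recover the terminal storage, we follow the free-end trajectory only as long as that storage remains reachable. This is the device used in the constructive proof of Carathéodory's theorem.

**Theorem 3.2.** *For every feasible segment $\sigma$ on a forest with $n$ vertices, there is a basic trajectory with at most $n^3$ segments that dominates $\sigma$ and has the same initial and terminal storage.*

*Proof.* We proceed in rounds. Each round starts with a feasible segment $\rho$ on an interval $[t,\beta]$ that ends at the terminal storage of $\sigma$. Initially $\rho=\sigma$.

If $\rho$ has no loose arcs, it is basic, and we append it and stop. Otherwise let $\bar x$ be its flow vector, and let $x(\theta),y(\theta)$ be the output of the Free-end Algorithm for $\rho$. For each loose arc $e$ of $\rho$, put

$$
\varphi_e(s)=(\beta-t)\bar x_e-\int_t^s x_e(\theta)\,d\theta,\qquad \psi_e(s)=(\beta-s)a_e-\varphi_e(s).
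$$

These functions are continuous and positive at $t$, and $\varphi_e(\beta)+\psi_e(\beta)=0$. So there is a first time $s\in(t,\beta]$ at which one of them vanishes for some $e$. We keep the trajectory on $[t,s]$.

If $s=\beta$, all these functions are nonnegative at $\beta$ and hence zero there. Every arc has then carried the same total amount as under $\rho$. The terminal storage is correct, and we stop.

If $s<\beta$, let $\rho'$ be the segment on $[s,\beta]$ that starts at $y(s)$, has flow $\varphi_e(s)/(\beta-s)$ on the loose arcs of $\rho$, and agrees with $\rho$ on the other arcs. It ends at the same storage as $\rho$. It respects the transit capacities because $\varphi_e(s),\psi_e(s)\ge0$, and the storage capacities because both of its ends do. Its storage is $\succeq$ that of $\rho$ at both ends, so it dominates $\rho$ on $[s,\beta]$. We start the next round with $\rho'$.

Since $\rho'$ has fewer loose arcs than $\rho$, there are at most $n$ rounds. Each contributes at most $n^2$ segments. $\square$

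## 4 Purification for CDNFP

### 4.1 The Algorithm

We now impose a condition on the costs.

**Assumption 2.** *On every cell of $P$, the components of $d$ are polynomials of degree at most $\Delta$, and those of $c$ are polynomials of degree at most $\Delta+1$.*

The case $\Delta=0$ is the setting of the discretization algorithms in [8]. Given a feasible step flow on a valid partition $P$, we carry out the following steps for each class.

**Purification Algorithm**

**Step 0** Construct the network of the class.

**Step 1** Compute $x^0$, $H$ and $w$ as in Lemma 2.

**Step 2** Divide $[0,h]$ at the zeros of those differences $w_i-w_j$ that are not identically zero.

**Step 3** On each resulting interval, number the vertices in nondecreasing order of $w$. Replace the restriction of $x^0$ to this interval by the trajectory of Theorem 3.2.

**Theorem 4.1.** *Let $x$ be a feasible step flow on a valid partition $P$ with $m$ cells, and let Assumptions 1 and 2 hold. Put $n=\kappa(P)(|N|+1)$. Then there is an extreme point $x^*$ of $F$ with the following properties.*

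*(i) It is a step flow on a valid refinement of $P$ with at most*

$$
m\,n^3\Bigl(1+\Delta\binom n2\Bigr)
$$

*cells.*

*(ii) Its cost is at most that of $x$, and its storage agrees with that of $x$ at all points of $P$.*

*(iii) If $a$, $r$ and $\dot b$ are integer valued, then so is $x^*$.*

*Proof.* Let $x^*$ be the output of the Purification Algorithm. The network of a class has at most $n$ vertices, and each $w_i$ is a polynomial of degree at most $\Delta$. So Step 2 produces at most $1+\Delta\binom n2$ intervals, on each of which the order of the $w_i$ is constant. Step 3 divides each of them into at most $n^3$ parts. All cells of a class are divided at the same local times, so the refined partition is valid. This proves (i).

Steps 1 and 3 preserve the storage at $\theta=0$ and $\theta=h$, so $x^*$ is feasible and agrees with $x$ in storage on $P$. Step 1 does not increase the cost by Lemma 2, and Step 3 does not increase it by (1) and (2). This proves (ii).

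The arcs outside $H$ are tight, so all segments are basic in the network of the class. Lemma 1 gives extremality and (iii). $\square$

The same proof gives an extreme point with finitely many breakpoints when the costs are analytic on a neighborhood of each closed cell, since Step 2 then still produces finitely many intervals.

**Theorem 4.2.** *Suppose in Theorem 4.1 that $\Delta=0$ and that the data, $P$ and $x$ are rational. Then $x^*$ can be computed in strongly polynomial time. The number of arithmetic operations is polynomial in $m$, $|N|$ and $|A|$.*

*Proof.* For $\Delta=0$ the vector $w$ is constant, and Step 2 does nothing. Step 1 cancels at most one cycle per arc. Step 3 solves $O(n^3)$ box programs per class and finds each breakpoint by a ratio test.

A box program is a minimum cost flow problem: add a root, and join each vertex $i$ to it by an arc of cost $i$ that carries $v_i$. It can therefore be solved in strongly polynomial time [10].

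It remains to bound the size of the numbers. Scale the unit of flow so that $a$, $r$ and $\dot b$ are integral. By Lemma 1, all flows and rates chosen in Step 2 of the Free-end Algorithm are then integers of polynomial length.

In Step 1 of that algorithm, $(\beta-t)x^t$ is the unique optimum of a network flow problem. By total unimodularity, its components are integer combinations of $\beta-t$ and the components of $y(t)$ and the finite components of $b(\beta)$.

Each new breakpoint, including the times $s$ in Theorem 3.2, solves a linear equation. The leading coefficient of this equation is a nonzero integer of polynomial length. Its constant term is an integer combination of times and amounts of flow that are already known. Thus a common denominator of all times and amounts gains polynomially many bits at each of the $O(n^3)$ breakpoints. Their magnitudes are bounded in terms of the input, and the flow vectors of the guides are quotients of such numbers. $\square$

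The factor $n^3$ does not deteriorate when a discretization algorithm refines its partition.

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\Delta=0$ for a valid partition $P_0$, and put $n_0=\kappa(P_0)(|N|+1)$. Every feasible step flow on a valid refinement $P$ of $P_0$ with $m$ cells can be purified into an extreme point with at most $m\,n_0^3$ cells. In particular, if CDNFP has an optimum step flow on $P$, then it has an optimum extreme point with at most $m\,n_0^3$ cells.*

*Proof.* Linked cells of $P$ lie at the same local position in linked cells of $P_0$. Hence a class of $P$ has at most one cell inside each member of a single class of $P_0$. So $\kappa(P)\le\kappa(P_0)$, and Theorem 4.1 applies. $\square$

### 4.2 Two Examples

In both examples $T=1$, the supplies, costs and transit times are zero, and the given flow is constant.

**Example 4.1.** Path-by-path purification can be exponentially wasteful. Take a hub $o$ with no storage and leaves $0,1,\dots,k$. Each leaf has initial storage $3$ and unlimited storage capacity. For $j\ge1$, the arc $(o,j)$ has capacity $2^{1-j}$ and flow $2^{-j}$. The arc $(0,o)$ has capacity $2$ and flow $1-2^{-k}$.

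Treat the paths $(0,o,j)$ in the order $j=1,\dots,k$. For each path, augment separately on every maximal interval on which the flows of its arcs are constant. Intervals of constant flow are also the ones used in the proof of [8, Theorem 4.8].

The bottleneck is always the arc $(o,j)$, and no storage bound at a leaf is reached. So each augmentation saturates $(o,j)$ on the first half of the interval and empties it on the second half. After path $j$ has been treated, the flow on $(0,o)$ takes distinct values on the $2^j$ dyadic intervals of length $2^{-j}$. The final flow has $2^k$ cells.

Yet two cells suffice. Saturate all arcs $(o,j)$ on $[0,\frac12)$ and send no flow afterwards. Both segments are basic, so this flow is an extreme point by Lemma 1.

**Example 4.2.** A factor linear in $|N|$ is necessary in Theorem 4.1. Take $k$ disjoint arcs of capacity $1$. The tail of arc $j$ has initial storage $p_j\in(0,1)$ and storage capacity $2(1-t)$. Its head has initial storage $1$ and unlimited storage capacity. The constant flow $x_j=p_j$ is feasible.

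Every feasible flow has $\int_0^1x_j=p_j$, and the storage at the tail is $\int_t^1x_j\le1-t$. Suppose that a step flow has $0<x_j<1$ on some cell. Then both ends of arc $j$ are strictly between their storage bounds inside this cell. A small perturbation of $x_j$ with integral zero, supported inside the cell, is feasible with either sign. So the flow is not an extreme point.

An extreme step flow therefore takes only the values $0$ and $1$, and each of $1,p_1,\dots,p_k$ is a sum of lengths of cells. If these numbers are linearly independent over $\mathbb Q$, there are at least $k+1=|N|/2+1$ cells.

For zero transit times and $\Delta=0$, the worst-case factor by which purification must increase the number of cells thus lies between $|N|/2+1$ and $(|N|+1)^3$. We do not know its exact order.
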